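\documentclass[a4paper,12pt]{article}

\usepackage{amsmath, amssymb, amsthm, cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\def\rank{\mathop{\rm rk}\nolimits}
\def\termrank{\mathop{\rm rk_t}\nolimits}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}_0}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}

\title{On the shapes of Toeplitz block matrices for which maximum rank
equals term rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider multilevel Toeplitz block matrices whose block rows and block
columns are indexed by the same finite subset of $\Z^m$, and whose nonzero
blocks are confined to a given set of diagonals that includes the main one.
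Over any field with more elements than there are block rows, we give a
necessary and sufficient condition, verifiable in polynomial time, for the
maximum rank to equal the term rank for every pattern of the blocks. We make
the condition explicit for truncated power series in several variables and,
over arbitrary fields, for multilevel band matrices. The latter result contains
Rei\ss ig's rank identity for the triangular case with one level.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A finite nonempty set $\Lambda\subseteq\Z^m$ and a family $H=(H_d)_{d\in\Z^m}$
of matrices of equal size give rise to the Toeplitz block matrix
\[
T_\Lambda(H)=\left(H_{x-y}\right)_{x,y\in\Lambda}.
\]
It describes multiplication by $H(s)=\sum_d s^dH_d$ when only the monomials
$s^x$ with $x\in\Lambda$ are retained. In the language of systems theory, it is
the input-output map of an $m$-dimensional shift invariant system on the window
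$\Lambda$. We prescribe a set $D\subseteq\Z^m$ with $0\in D$, require $H_d=0$
for $d\notin D$, and call $(\Lambda,D)$ a \emph{shape}.

As is customary in the structural analysis of linear systems, we assume that
\begin{equation}
\label{e:structural}
\begin{minipage}{11cm}
every entry of the matrices $H_d$ is either zero or a parameter, and different
entries, of the same or of different $H_d$, never share a parameter.
\end{minipage}
\end{equation}
We then call $H$ a \emph{pattern}. If its $q$ parameters range over a field
$\F$, then
\begin{equation}
\label{e:inequality}
\max_{p\in\F^q}\,\rank T_\Lambda(H)(p)\leq\termrank T_\Lambda(H),
\end{equation}
where the \emph{term rank} $\termrank$ is the largest number of nonzeros no two
of which lie in the same row or column. The right hand side is found by
bipartite matching. The left hand side may be smaller, since the parameters
recur along the diagonals. We call a shape \emph{exact over $\F$} if
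\eqref{e:inequality} is an equality for all patterns, of all block sizes.

Rei\ss ig \cite{Reissig04} proved that the triangular shape
$(\{0,\dots,k-1\},\N)$ is exact over every field, and that the parameter values
$0$ and $1$ suffice. Not every shape is exact. Let $\Lambda=\{0,1,2\}$ and
\[
H(s)=\begin{pmatrix}
p_1&p_2s&p_3&0&0\\
p_4s&p_5&p_6&0&0\\
p_7s^{-2}&0&0&0&0\\
0&p_8s^{-2}&0&0&0\\
0&0&p_9&p_{10}s^2&p_{11}s^{-2}
\end{pmatrix}.
\]
Then $T_\Lambda(H)$ has $11$ nonzero rows, $11$ nonzero columns and term rank
$11$, but the corresponding minor consists of two terms, which cancel.

In this paper we determine all shapes that are exact over $\F$, provided that
$|\F|>|\Lambda|$. They are the shapes free of a certain configuration of
triples of points, which can be detected in polynomial time
(Theorem~\ref{th:main}). For two natural classes the answer is as follows.
\begin{itemize}
\item Let $D=\N^m$, let $\Lambda$ consist of the exponents of the monomials
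outside a monomial ideal, and let $|\F|>|\Lambda|$. Join $\mu$ and $\nu$ by an
edge, or by a loop if $\mu=\nu$, whenever $s_\mu s_\nu$ is outside the ideal.
The shape is exact iff every component of this graph is a tree with at most one
loop (Theorem~\ref{th:staircase}).
\item Let $\Lambda$ and $D$ be products of intervals, and disregard the levels
that have only their main diagonal. Over any field, the shape is exact iff it
consists of at most one triangular level, of any order, and at most one further
level, of order $2$. In that case the values $0$ and $1$ suffice
(Theorem~\ref{th:band}).
\end{itemize}
The shape treated in \cite{Reissig04} is that of a graph with a single vertex
in the first class, and of a single triangular level in the second.

Earlier positive results concern one variable. The case $|\Lambda|=1$ goes back
to Edmonds \cite{Edmonds67}, and Poljak's theorem on ranks of powers
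\cite{Poljak89} amounts to the triangular case for special pencils. Iwata and
Shimizu \cite{IwataShimizu07} analyze the Kronecker form of pencils of a given
pattern, Iwata and Takamatsu \cite{IwataTakamatsu11} admit fixed constants as
well, and Murota \cite{Murota11} relates the ranks of the associated Toeplitz
matrices to degrees of minors by Legendre duality. That recurring parameters
can cost rank is known from Poljak \cite{Poljak92}: the generic dimensions
reachable by time invariant and by time varying systems agree after two steps,
but may differ after three. The graph of quadratic monomials has been used by
Dao and Nair \cite{DaoNair21} and Holleben \cite{Holleben23} to study
multiplication by a single linear form from degree one to degree two. We are
not aware of an earlier characterization of exact shapes.

The proof in \cite{Reissig04} rests on the duality for the assignment problem,
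and we reuse that idea for the positive part of Theorem~\ref{th:band}. For
general shapes we instead bring $T_\Lambda(H)$ into block triangular form by
the principal partition \cite{Fujishige05}, and restrict where a parameter can
recur within one diagonal block. This step is a combinatorial counterpart of
the fact that stable quiver representations have no nonzero nilpotent
endomorphisms \cite{King94}, applied to graph maps in the sense of
\cite{CrawleyBoevey89}. We then look for a monomial that arises from only one
matching, as in \cite{FanLosonczy96}. If the search fails, we pair the edges of
a cycle as one pairs the letters of a product of commutators to obtain a
surface \cite{Culler81}. Conversely, we build counterexamples from triangulated
surfaces with a single vertex.

\section{Preliminaries}
\label{sec:prelim}
Throughout, $(\Lambda,D)$ is a shape, so that $0\in D$. We write
$\N=\{0,1,\dots\}$ and denote the unit vectors of $\Z^m$ by $e_1,\dots,e_m$.

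The matrices of a pattern $H$ have a row set $R$ and a column set $C$, which
are finite and disjoint. The bipartite graph $G(H)$ has the rows
$\Lambda\times R$ and the columns $\Lambda\times C$ of $T_\Lambda(H)$ as its
vertices. The column $(x,c)$ is joined to the row $(x+d,r)$ if
$x,x+d\in\Lambda$ and $(H_d)_{r,c}$ is a parameter, and the edge is labeled
with that parameter. Edges at the same vertex have different labels. We call
$x$ the \emph{position} and $h$ the \emph{index} of a vertex $(x,h)$. A cycle
of $G(H)$ is \emph{balanced} if its two perfect matchings have the same product
of labels. A submatrix of $T_\Lambda(H)$ is \emph{deficient} if its rank is
less than its term rank for all $p\in\F^q$.

For a set $S$ of columns, $N(S)$ is the set of their neighbors. We use three
classical facts on bipartite graphs \cite{LovaszPlummer86}. No matching is
larger than a vertex cover. A maximum matching misses exactly
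$\max_S(|S|-|N(S)|)$ columns (Ore). For nonnegative integer edge weights, the
maximum weight of a matching equals the minimum of $\sum_v\eta_v$ over all
nonnegative integer vertex functions $\eta$ such that $\eta_u+\eta_v$ is at
least the weight of $\{u,v\}$ for every edge $\{u,v\}$ (Egerv\'ary).

For real $\lambda$, let $\cL_\lambda$ be the family of sets of columns that
minimize
\[
f_\lambda(S)=|N(S)|-\lambda|S|.
\]
The number $f_\lambda(S)+f_\lambda(S')-f_\lambda(S\cup S')-f_\lambda(S\cap S')$
equals $|N(S)\cap N(S')|-|N(S\cap S')|$ and is therefore nonnegative. Hence
$\cL_\lambda$ is closed under union and intersection, and
\begin{equation}
\label{e:modular}
N(S\cap S')=N(S)\cap N(S')\quad\text{for all $S,S'\in\cL_\lambda$}.
\end{equation}

Set $S_0=\emptyset$ and $\lambda_0=0$. Suppose that
$S_{i-1}\in\cL_{\lambda_{i-1}}$ does not contain all columns, and let
$\lambda_i$ be the largest $\lambda$ with $S_{i-1}\in\cL_\lambda$. By
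maximality, $\cL_{\lambda_i}$ contains a set of larger cardinality than
$S_{i-1}$, and hence a proper superset of $S_{i-1}$. Let $S_i$ be a minimal
such superset. When all columns are exhausted, put
\[
K_i=S_i\setminus S_{i-1},\qquad L_i=N(S_i)\setminus N(S_{i-1}),\qquad
n_i=\min\{|K_i|,|L_i|\}.
\]
We call the subgraphs induced by the sets $K_i\cup L_i$ the \emph{pieces} of
$G(H)$. The following properties are standard.

\begin{lemma}
\label{lem:pieces}
\begin{enumerate}
\item[(i)] Every member of $\cL_{\lambda_i}$ contains $K_i$ or is disjoint
from it.
\item[(ii)] No edge joins $K_i$ to $L_j$ if $j>i$.
\item[(iii)] The $i$th piece has a matching of size $n_i$, and
$\termrank T_\Lambda(H)=\sum_in_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $S\in\cL_{\lambda_i}$, then $(S\cap S_i)\cup S_{i-1}\in\cL_{\lambda_i}$, so
this set is $S_{i-1}$ or $S_i$. This gives (i), and (ii) holds by definition.

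As $S_{i-1},S_i\in\cL_{\lambda_i}$, we have $|L_i|=\lambda_i|K_i|$ and
$|N(K)\cap L_i|\geq\lambda_i|K|$ for all $K\subseteq K_i$. Ore's formula yields
a matching of size $n_i$. The $\lambda_i$ are nondecreasing. If $j$ is the last
subscript with $\lambda_j\leq1$, then $N(S_j)$ and the columns outside $S_j$
form a vertex cover of size $\sum_in_i$.
\end{proof}

\section{Results}
\label{sec:results}
Consider the equivalence relation on $\Lambda\times\Lambda$ generated by
\[
(x,y)\sim(x+d,y+d)\qquad(d\in D;\ x,y,x+d,y+d\in\Lambda),
\]
and write $[x,y]$ for the \emph{class} of $(x,y)$. The difference $y-x$ is
constant on a class, so $[x,y]\neq[y,x]$ unless $x=y$. We write $x\preceq y$ if
\begin{equation}
\label{e:order}
x'-d\in\Lambda\Rightarrow y'-d\in\Lambda
\qquad\text{and}\qquad
y'+d\in\Lambda\Rightarrow x'+d\in\Lambda
\end{equation}
for all $(x',y')\in[x,y]$ and all $d\in D$. Points $x$ and $y$ are
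\emph{incomparable} if neither $x\preceq y$ nor $y\preceq x$. A \emph{triangle}
is a set of three pairwise incomparable points of $\Lambda$.

With a set $\cT$ of triangles we associate a graph $\Gamma(\cT)$. Its nodes are
the classes $[x,y]$, where $x$ and $y$ are distinct points of a member of
$\cT$, and
\[
\text{$[x,y]$ is joined to $[x,z]$ whenever $\{x,y,z\}\in\cT$.}
\]
We call $\cT$ an \emph{obstruction} if it is nonempty and $\Gamma(\cT)$ is
connected. This notion depends on the shape only. The first two propositions
show that a balanced cycle within a piece produces an obstruction.

\begin{proposition}
\label{prop:antichain}
Distinct vertices of the same piece that have the same index have incomparable
positions.
\end{proposition}

\begin{proof}
Let $x\preceq y$ and $x\neq y$. Define an injective partial map $\varphi$ on
the vertices of $G(H)$ by $\varphi(x',h)=(y',h)$ for $(x',y')\in[x,y]$ and
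$h\in R\cup C$. It suffices to show that no piece contains both a vertex and
its image.

Let $u$ be a column. By the first implication in \eqref{e:order}, if $u$ is
adjacent to $v$ and $\varphi v$ is defined, then $\varphi u$ is defined and
adjacent to $\varphi v$. By the second,
\begin{equation}
\label{e:lift}
\text{every neighbor of $\varphi u$ is the image of a neighbor of $u$.}
\end{equation}
Thus $N(\varphi S)=\varphi N(S)$ for every set $S$ of columns, where elements
without an image are ignored.

Fix $i$ and put $\lambda=\lambda_i$. For $S,S'\in\cL_\lambda$ let
\[
A(S,S')=\{u\in S\,|\,\text{$\varphi u$ is undefined or lies in $S'$}\},
\qquad B(S,S')=S'\cup\varphi S,
\]
and abbreviate these sets by $A$ and $B$. As $\varphi$ maps $S\setminus A$
bijectively onto $B\setminus S'$, we have $|A|+|B|=|S|+|S'|$. Moreover,
$\varphi N(A)=N(\varphi A)\subseteq N(S')$, so that
\[
N(B)\setminus N(S')=\varphi N(S)\setminus N(S')
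\subseteq\varphi\bigl(N(S)\setminus N(A)\bigr).
\]
It follows that $f_\lambda(A)+f_\lambda(B)\leq f_\lambda(S)+f_\lambda(S')$, and
hence $A,B\in\cL_\lambda$.

Suppose that $u,\varphi u\in K_i$. Then $u\notin A(S_i,S_{i-1})$ and
$u\in A(S_i,S_i)$. By Lemma~\ref{lem:pieces}(i), $K_i$ is disjoint from the
former set and contained in the latter. So $\varphi$ is defined on all of $K_i$
and maps $K_i$ into itself. This is impossible, as $K_i$ is finite and
$\varphi$ translates positions by $y-x\neq0$.

Suppose that $v,\varphi v\in L_i$, and let $B=B(S_i,S_{i-1})$. Then
$\varphi v\in N(B)\cap N(S_i)$, so by \eqref{e:modular} the row $\varphi v$ has
a neighbor $u'\in B\cap S_i$. Since $\varphi v\notin N(S_{i-1})$, we have
$u'\in K_i$ and $u'=\varphi u$ for some $u\in S_i$. By \eqref{e:lift} and
injectivity, $u$ is adjacent to $v$, whence $u\notin S_{i-1}$. Thus
$u,\varphi u\in K_i$, which we have just excluded.
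\end{proof}

\begin{proposition}
\label{prop:cycle}
Suppose that $G(H)$ has a balanced cycle on which any two distinct vertices of
the same index have incomparable positions. Then the shape has an obstruction.
\end{proposition}

\begin{proof}
Orient the cycle and let $v^+$ be the successor of $v$. As the cycle is
balanced, we may pair the edges that lead from a column to a row with those
that lead from a row to a column so that paired edges have the same label. If
$(v,v^+)$ is paired with $(w,w^+)$, put $\rho v=w^+$ and $\rho w=v^+$. Then
$\rho$ permutes the vertices of the cycle and preserves indices. It has no
fixed point, because edges at the same vertex have different labels.

Let $\cT$ consist of the position sets of all triples of vertices that lie in a
common orbit of $\rho$. By hypothesis, these are triangles. Within brackets, we
let a vertex stand for its position, and we put $\ell(v)=[v,\rho v]$. Paired
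edges belong to the same matrix $H_d$, so that
\[
\ell(v)=[v,w^+]=[v^+,w]=[v^+,\rho^{-1}v^+].
\]
Compare this with $\ell(v^+)=[v^+,\rho v^+]$. If the orbit of $v^+$ has two
elements, then $\ell(v)=\ell(v^+)$. Otherwise $\ell(v)$ and $\ell(v^+)$ are
adjacent nodes of $\Gamma(\cT)$. The map $\ell$ is not constant, since
$\ell(w)=[w,v^+]\neq[v^+,w]=\ell(v)$. Going once around the cycle, we see that
$\cT\neq\emptyset$ and that all $\ell(v)$ are nodes of one component of
$\Gamma(\cT)$.

Finally, every node has the form $[v,v']$ with $v'\neq v$ in the orbit of $v$,
and is therefore equal or adjacent to $\ell(v)$.
\end{proof}

For the converse we need a way of removing rows and columns. Let
$\cU_0=\cV_0=\{\Lambda\}$, and let $\cU_{n+1}$ and $\cV_{n+1}$ consist of all
sets
\[
\Lambda\setminus\bigcup_j(V_j+d_j)\qquad\text{and}\qquad
\Lambda\setminus\bigcup_j(U_j-d_j),
\]
respectively. Here the unions are finite, possibly empty, and $V_j\in\cV_n$,
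$U_j\in\cU_n$, $d_j\in D$. These families increase with $n$, and we denote
their unions by $\cU$ and $\cV$. Both are closed under intersection. Since
$0\in D$, the members of $\cV$ are the complements in $\Lambda$ of those of
$\cU$.

A submatrix of $T_\Lambda(H)$ is \emph{admissible} if it consists of the rows
$(x,r)$ with $x\in U_r$ and the columns $(x,c)$ with $x\in V_c$, for some sets
$U_r\in\cU$ and $V_c\in\cV$.

\begin{lemma}
\label{lem:removal}
\begin{enumerate}
\item[(i)] If an admissible submatrix of some $T_\Lambda(H)$ is deficient, then
the shape is not exact over $\F$.
\item[(ii)] If $\{x,y,z\}$ is a triangle, then some member of $\cV$ contains
$x$ and $y$ but not $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let all $U_r$ lie in $\cU_{n+1}$ and all $V_c$ in $\cV_{n+1}$. Consider
$r\in R$ and write $U_r=\Lambda\setminus\bigcup_j(V_j+d_j)$ with $V_j\in\cV_n$.
For each $j$, add to the pattern a column index $c_j$ and a single new
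parameter, at $(H_{d_j})_{r,c_j}$. Put $V_{c_j}=V_j$ and replace $U_r$ by
$\Lambda$.

The new columns vanish outside the restored rows, so the rank grows by at most
the number of these rows, whatever the values of the parameters. Each new
column has at most one nonzero, and each restored row has a nonzero in a new
column. So the term rank grows by at least the same number, and the new
submatrix is deficient.

Do this for each original row index, and symmetrically for each original column
index. The result is a deficient admissible submatrix whose sets lie in $\cU_n$
and $\cV_n$. By induction we reach $n=0$, where the submatrix is the whole
matrix.

(ii) Write $x\sqsubseteq z$ if every member of $\cU$ that contains $z$ contains
$x$. Equivalently, every member of $\cV$ that contains $x$ contains $z$. Let
$x\sqsubseteq z$ and $d\in D$.

If $x-d\in V\in\cV$, then $\Lambda\setminus(V+d)\in\cU$ misses $x$ and hence
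$z$, so $z-d\in V$. As $\Lambda\in\cV$, this shows that $x-d\in\Lambda$ implies
$z-d\in\Lambda$ and $x-d\sqsubseteq z-d$. If $z+d\in U\in\cU$, then
$\Lambda\setminus(U-d)\in\cV$ misses $z$ and hence $x$, so $x+d\in U$. Thus
$z+d\in\Lambda$ implies $x+d\in\Lambda$ and $x+d\sqsubseteq z+d$. Consequently,
$\sqsubseteq$ and \eqref{e:order} hold on the whole class $[x,z]$, and
$x\preceq z$.

For a triangle $\{x,y,z\}$ there are, therefore, two members of $\cU$ that
contain $z$ and miss $x$ and $y$, respectively. Take the complement of their
intersection.
\end{proof}

Next we assemble the triangles of an obstruction $\cT$. A copy of a triangle
with a cyclic order $(x,y,z)$ has three \emph{sides} $(x,y)$, $(y,z)$, $(z,x)$,
and we let $\sigma$ map each of them to the next. A \emph{gluing} consists of a
finite nonempty collection of cyclically ordered copies of members of $\cT$,
and of an involution $\iota$ on the set of all their sides that maps each side
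of class $[x,y]$ to one of class $[y,x]$, its \emph{partner}. Sides of
different copies are regarded as different. The \emph{orbits} of a gluing are
those of the permutation $\sigma\circ\iota$. They correspond to the vertices of
the surface obtained by identifying partners.

\begin{lemma}
\label{lem:gluing}
Every obstruction $\cT$ has a gluing with only one orbit.
\end{lemma}

\begin{proof}
We use two operations. Let $\alpha$ and $\beta$ be sides of the same class that
lie in different orbits, and suppose that the orbit of $\iota\beta$ contains
none of $\alpha$, $\beta$, $\iota\alpha$. To \emph{switch} $\alpha$ with
$\beta$ is to exchange their partners. This multiplies $\sigma\circ\iota$ from
the right by the transpositions $(\alpha\ \beta)$ and
$(\iota\alpha\ \iota\beta)$. It therefore unites the orbits of $\alpha$ and
$\beta$, then unites those of $\iota\alpha$ and $\iota\beta$, and leaves all
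others unchanged. In particular, the old and the new partner of any side end up
in the same orbit.

The \emph{double} of $\{x,y,z\}\in\cT$ consists of two oppositely ordered
copies, each side being the partner of its reverse. Its three orbits are
$\{(x,y),(x,z)\}$, $\{(y,x),(y,z)\}$ and $\{(z,x),(z,y)\}$. To \emph{attach}
this double at a side $\gamma$ of class $[x,y]$ is to add it to the gluing and
switch $\gamma$ with the new side $(x,y)$. The old orbits may grow but remain
distinct, and there is one additional orbit, $\{(z,x),(z,y)\}$. The new side
$\beta=(x,z)$ lies in the orbit of $\gamma$, and its partner lies in the
additional orbit. That orbit contains no old side and no partner of an old
side. Hence
\begin{equation}
\label{e:switchable}
\begin{minipage}{11cm}
any old side $\alpha$ of class $[x,z]$ outside the orbit of $\gamma$ can now be
switched with $\beta$.
\end{minipage}
\end{equation}

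Any two orbits can be united, at the price of creating further ones. Indeed,
choose $\alpha$ in the first and $\gamma$ in the second. As $\Gamma(\cT)$ is
connected and has no isolated node, a walk of positive length leads from the
class of $\gamma$ to that of $\alpha$. Attach one double for each edge of the
walk, the first at $\gamma$ and each later one at the side $\beta$ of its
predecessor. Then apply \eqref{e:switchable}.

Start with the doubles of all members of $\cT$, and unite all their orbits into
one orbit $O$. From then on, every node of $\Gamma(\cT)$ is the class of a side
$\alpha$ with $\alpha,\iota\alpha\in O$. If some side $\gamma$ lies outside
$O$, attach one double at $\gamma$ and apply \eqref{e:switchable} with such a
side $\alpha$. The attachment adds one orbit and the switch removes two.
Repeating this step, we arrive at a single orbit.
\end{proof}

\begin{proposition}
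\label{prop:counter}
A shape that has an obstruction is not exact over any field.
\end{proposition}

\begin{proof}
Take a gluing with one orbit. We define a pattern and an admissible submatrix.
Each copy $\Delta$ of a triangle is a row index. Consider a pair of partners,
say $\alpha=(x,y)$ in $\Delta$ and $\iota\alpha=(y',x')$ in $\Delta'$. Since
$(x,y)\sim(x',y')$ and $0\in D$, there are an even number $n\geq4$, elements
$d_1,\dots,d_n\in D$ with $d_1=d_n=0$, and points $x_j,y_j\in\Lambda$ such that
$(x_0,y_0)=(x,y)$, $(x_n,y_n)=(x',y')$ and
\[
(x_j,y_j)=(x_{j-1},y_{j-1})+(-1)^j(d_j,d_j)\qquad(1\leq j\leq n).
\]
Put $h_0=\Delta$ and $h_n=\Delta'$. Introduce new indices $h_1,\dots,h_{n-1}$,
where $h_j$ is a column index for odd $j$ and a row index for even $j$. For
$1\leq j\leq n$, place a new parameter in $H_{d_j}$ at the entry determined by
$h_{j-1}$ and $h_j$. Then $G(H)$ contains two paths, $(x_j,h_j)_{j=0}^n$ and
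$(y_j,h_j)_{j=0}^n$, which are disjoint and have the same sequence of labels.

By Lemma~\ref{lem:removal}(ii), we may choose $V_{h_1}\in\cV$ containing $x$
and $y$ but not the third point of $\Delta$, and $V_{h_{n-1}}\in\cV$ containing
$x'$ and $y'$ but not the third point of $\Delta'$. Carry out this construction
once for each pair of partners, and let all remaining sets $U_r$ and $V_c$
equal $\Lambda$.

Let $W$ be the union of all the paths. In the graph of the submatrix, an inner
vertex of a path has no neighbors other than the two on its path, as its index
carries only two parameters. The index $\Delta$ carries three parameters, one
for each side, all in $H_0$. For $x\in\Delta$, the neighbor of $(x,\Delta)$
that belongs to the side opposite $x$ has been removed, and the other two
neighbors lie on paths. Hence $W$ is $2$-regular and a union of components.

Direct the first path of each pair forward and the second backward. Then each
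side $\gamma$ accounts for one path, which leads from the initial point of
$\gamma$ to the initial point of $\sigma\iota\gamma$, in their respective
copies. As there is only one orbit, $W$ is a single cycle. Each label is
traversed once from a row to a column and once from a column to a row, so $W$
is balanced.

Moreover, $W$ contains two columns for each column index. Its two perfect
matchings thus differ by a cyclic permutation of even length, and their terms
in the determinant cancel. The submatrix therefore has a direct summand that is
singular for all parameter values and has full term rank. So it is deficient,
and Lemma~\ref{lem:removal}(i) applies.
\end{proof}

\begin{theorem}
\label{th:main}
Let $\Lambda\subseteq\Z^m$ be finite and nonempty, let $0\in D\subseteq\Z^m$,
and let $\F$ be a field with more than $|\Lambda|$ elements. Then
\[
\max_{p\in\F^q}\,\rank T_\Lambda(H)(p)=\termrank T_\Lambda(H)
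\]
holds for all $H$ that vanish outside $D$ and satisfy \eqref{e:structural} iff
$(\Lambda,D)$ has no obstruction. This condition can be tested in polynomial
time, given the lists $\Lambda$ and $D\cap(\Lambda-\Lambda)$.
\end{theorem}

\begin{proof}
Necessity is Proposition~\ref{prop:counter}. Assume that there is no
obstruction, and let $H$ be a pattern. By Lemma~\ref{lem:pieces}(iii), the
$i$th piece contains a square submatrix of order $n_i$ that has a perfect
matching. Among the label products of its perfect matchings, consider the
lexicographically largest.

Suppose that it arises from two matchings, and take a cycle in their symmetric
difference. This cycle is balanced, for otherwise an exchange along it would
increase the product of one of the two matchings. By
Propositions~\ref{prop:antichain} and~\ref{prop:cycle} there is an obstruction,
a contradiction. So the largest product has coefficient $\pm1$ in the
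determinant.

By Lemma~\ref{lem:pieces}(ii) and (iii), the chosen submatrices are the
diagonal blocks of a block triangular submatrix of order
$\termrank T_\Lambda(H)$. Its determinant is a nonzero polynomial of degree at
most $|\Lambda|$ in each parameter, and hence does not vanish on all of $\F^q$.

As for the test, the classes are the components of a graph on
$\Lambda\times\Lambda$. So the classes, the relation $\preceq$ and the set
$\cT$ of all triangles can be computed in polynomial time. As long as $\cT$
contains a triangle whose six classes do not lie in one component of
$\Gamma(\cT)$, delete that triangle. No member of an obstruction is ever
deleted. If the process ends with $\cT\neq\emptyset$, then the triangles that
belong to any one component form an obstruction.
\end{proof}

In particular, every shape without three pairwise incomparable points is exact
if $|\F|>|\Lambda|$. In the two classes of shapes to which we now turn, pairs
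with the same difference are equivalent. For such shapes and $t\in\Z^m$,
\begin{equation}
\label{e:reflection}
\text{if $P$ and $t-P$ are triangles, then $\{P,t-P\}$ is an obstruction.}
\end{equation}
Indeed, let $P=\{x,y,z\}$. As $[x,y]=[t-y,t-x]$, both triangles have the same
classes. The first joins $[x,y]$ to $[x,z]$, and the second joins $[x,y]$ to
$[z,y]$. These two moves connect all six ordered pairs.

\begin{theorem}
\label{th:staircase}
Let $\Lambda\subseteq\N^m$ be finite, nonempty and closed downward in the
componentwise order, and let $|\F|>|\Lambda|$. Let $Q$ be the graph on
$\{1,\dots,m\}$ that has an edge $\{\mu,\nu\}$, a loop if $\mu=\nu$, whenever
$e_\mu+e_\nu\in\Lambda$. Then $(\Lambda,\N^m)$ is exact over $\F$ iff every
component of $Q$ is a tree with at most one loop added.
\end{theorem}

\begin{proof}
Subtracting from a pair its componentwise minimum, we see that pairs with the
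same difference are equivalent. Further, $\preceq$ is the componentwise order:
$x\leq y$ implies \eqref{e:order}, and the converse follows from
\eqref{e:order} with $d=x$. We apply Theorem~\ref{th:main}.

Let $Q$ be as stated. Choose a root in each component, at the loop if there is
one. Let $\cT$ be a nonempty set of triangles, and let $X$ be their union.
Among the coordinates that do not vanish on all of $X$, choose one, $\nu$, at
maximum distance from its root. Let $x\in X$ and $x_\nu>0$. Every other nonzero
coordinate of $x$ is adjacent to $\nu$ in $Q$, and must therefore be the parent
$\mu$ of $\nu$. If $\nu$ is a root, then $x$ is a multiple of $e_\nu$. If not,
then $\nu$ has no loop and $x=e_\nu+je_\mu$ for some $j$.

In both cases the points $x\in X$ with $x_\nu>0$ form a chain, so a triangle
contains at most one of them. Hence the nodes $[x,y]$ with $x_\nu>y_\nu$ are
adjacent only to nodes of the same kind. There is such a node $[x,y]$, and
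$[y,x]$ is not of this kind. Thus $\cT$ is not an obstruction.

If $Q$ is not as stated, it has distinct vertices $\nu_1,\dots,\nu_n$ that form
either a cycle with $n\geq3$, or a path with $n\geq2$ and loops at both ends.
Put $g_i=e_{\nu_i}$. Let $(g_0,g_{n+1})$ be $(g_n,g_1)$ in the first case and
$(g_1,g_n)$ in the second. The sets
\[
P_1=\{g_1,\dots,g_n\},\qquad P_2=\{g_i+g_{i+1}\,|\,0\leq i\leq n\}
\]
are antichains in $\Lambda$. If $n=2$, then \eqref{e:reflection} applies with
$P=P_2$ and $t=2g_1+2g_2$.

If $n\geq3$, let $\cT$ consist of all triples in $P_1$ and all triples in
$P_2$. For fixed $x\in P_j$, the nodes $[x,y]$ with $y\in P_j\setminus\{x\}$
form a clique. For $1\leq i\leq n$ we have $g_{i-1}\neq g_{i+1}$ and
\[
[g_{i\pm1},g_{i\mp1}]=[g_{i\pm1}+g_i,\,g_{i\mp1}+g_i],
\]
so the cliques of $g_{i\pm1}$ and $g_{i\pm1}+g_i$ intersect. These
intersections connect all the cliques, and $\cT$ is an obstruction.
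\end{proof}

For $m=2$, the exact sets $\Lambda$ are thus the hooks and the diagrams with at
most two rows or at most two columns.

Some assumption on $|\F|$ is needed in Theorems~\ref{th:main}
and~\ref{th:staircase}. Let $\Lambda=\{0,e_1,\dots,e_5\}$ and $D=\N^5$, so that
$Q$ has no edges. Then $\cU$ contains all subsets of $\Lambda$ that contain
$0$, and $\cV$ contains all that do not. If
$H_0=\left(\begin{smallmatrix}p_1&p_2\\p_3&p_4\end{smallmatrix}\right)$ is the
only nonzero block, then $\mathop{\rm diag}(p_1,p_2,p_3,p_4,H_0)$ with two zero
rows added is an admissible submatrix. It is deficient over the field with two
elements, and Lemma~\ref{lem:removal}(i) applies. For band matrices, by
contrast, the field plays no role.

\begin{theorem}
\label{th:band}
Let $\F$ be any field, and let
\[
\Lambda=\prod_{\nu=1}^m\{0,\dots,k_\nu-1\},\qquad
D=\prod_{\nu=1}^m\{-a_\nu,\dots,b_\nu\},
\]
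where $0\leq a_\nu,b_\nu<k_\nu$ and $a_\nu+b_\nu\geq1$. Call level $\nu$
triangular if $a_\nu b_\nu=0$, and call $k_\nu$ its order. Then $(\Lambda,D)$
is exact over $\F$ iff one of the following holds:
\begin{enumerate}
\item[(i)] $m=1$, and the level is triangular or has order $2$;
\item[(ii)] $m=2$, one level is triangular, and the other has order $2$.
\end{enumerate}
In both cases, the maximum rank is attained at some $p\in\{0,1\}^q$.
\end{theorem}

\begin{proof}
Reversing a coordinate interchanges $a_\nu$ and $b_\nu$, so we may assume
$b_\nu\geq1$ for all $\nu$. Then all $e_\nu$ lie in $D$, and pairs with the
same difference are equivalent.

\emph{Necessity.} If $x_\nu>y_\nu$, translate the pair $(x,y)$ so that
$y_\nu=0$; then \eqref{e:order} fails for $d=e_\nu$. If $x_\nu<y_\nu$ and
$a_\nu\geq1$, translate it so that $y_\nu=k_\nu-1$; then \eqref{e:order} fails
for $d=-e_\nu$. Hence $x\preceq y$ implies $x\leq y$, with equality in each
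level that is not triangular. After renumbering the levels,
\eqref{e:reflection} therefore applies in the following four situations.
\[
\begin{array}{lll}
&P&t\\[.3ex]
\text{a nontriangular level of order $\geq3$}&\{0,e_1,2e_1\}&2e_1\\
\text{two nontriangular levels}&\{0,e_1,e_2\}&e_1+e_2\\
\text{two levels of order $\geq3$}&\{2e_1,e_1+e_2,2e_2\}&2e_1+2e_2\\
\text{at least three levels}&\{e_1,e_2,e_3\}&e_1+e_2+e_3
\end{array}
\]
By Proposition~\ref{prop:counter}, none of them occurs in an exact shape. This
leaves (i) and (ii).

\emph{Sufficiency.} It is enough to treat
$\Lambda=\{0,\dots,k-1\}\times\{0,1\}$ and $D=\N\times\{-1,0,1\}$ for $k\geq1$.
Indeed, $k=1$ gives a single level of order $2$, and patterns that vanish
outside $\N\times\{0\}$ give two copies of a matrix with a single triangular
level. Now $T_\Lambda(H)$ represents multiplication, modulo $s^k$, by
\[
A(s)=\sum_{i=0}^{k-1}s^i
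\begin{pmatrix}H_{(i,0)}&H_{(i,-1)}\\H_{(i,1)}&H_{(i,0)}\end{pmatrix}.
\]
In the bipartite graph of $A$, give an entry whose lowest term is $p_js^i$ the
label $p_j$ and the weight $k-i$. Let $\tau$ be the maximum weight of a
matching, and let $\eta$ be as in Egerv\'ary's theorem, with
$\sum_v\eta_v=\tau$. Each row or column $v$ of $A$ gives rise to $k$ rows or
columns of $T_\Lambda(H)$, numbered $0,\dots,k-1$. As in \cite{Reissig04},
select those numbered at least $k-\eta_v$ if $v$ is a row, and those numbered
less than $\eta_v$ if $v$ is a column. An entry outside the selected rows and
columns is the coefficient of some $s^i$ in some $A_{v,u}$, where
$i<k-\eta_v-\eta_u$, and so it vanishes. Hence
$\termrank T_\Lambda(H)\leq\tau$.

Choose a matching $M$ of weight $\tau$ whose set $\Pi$ of labels is minimal
under inclusion. Let $M'$ be a matching of weight $\tau$ on the same vertices,
with labels in $\Pi$. We claim that $M'=M$. By minimality, $M'$ uses all of
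$\Pi$. Labels from the two off-diagonal blocks of $A$ occur only once, so $M$
and $M'$ agree there. Their parts in the two diagonal blocks may be viewed as
matchings $M_0,M_1$ and $M_0',M_1'$ of one graph on $R\cup C$. Then
$M_0\cup M_1=M_0'\cup M_1'$, and $M_j$ covers the same vertices as $M_j'$.

Suppose that $M_0\neq M_0'$, the other case being symmetric, and take a cycle
in their symmetric difference. Its edges from $M_0'$ lie in $M_1$, and hence
its edges from $M_0$ do not. An exchange along this cycle preserves the weight
of $M$, because both $M$ and $M'$ have maximum weight. It also makes the set of
labels smaller. This contradiction proves the claim.

Set the parameters in $\Pi$ to $1$ and all others to $0$. Let $A'$ be the
submatrix of $A$ on the vertices of $M$, and let $n=|M|$. By the claim, the
lowest term of $\det A'$ is $\pm s^{kn-\tau}$. So the Smith form of $A'$ over
$\F[[s]]$ is $\mathop{\rm diag}(s^{\epsilon_1},\dots,s^{\epsilon_n})$ with
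$\sum_j\epsilon_j=kn-\tau$. Multiplication by $A'$ modulo $s^k$ is represented
by a submatrix of $T_\Lambda(H)(p)$, and its rank over $\F$ is
\[
\sum_{j=1}^n\max\{k-\epsilon_j,0\}\geq\tau\geq\termrank T_\Lambda(H).
\qedhere
\]
\end{proof}

\section{Conclusions}
Over a field with more than $|\Lambda|$ elements, bipartite matching yields the
maximum rank of $T_\Lambda(H)$ for all patterns precisely when the shape has no
obstruction. The triangular shape in one variable turns out to belong to a
family of exact shapes in arbitrarily many variables, described by forests.
Among band matrices, and over every field, it tolerates one additional level of
order $2$ and no more.

We have assumed that block rows and block columns have the same index set and
that the main diagonal is allowed. Both assumptions enter the construction in
Proposition~\ref{prop:counter}, and we leave open how the criterion has to be
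modified without them.

\end{document}
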